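# Kernel-free limit laws for self-consistent conditional kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional kernel density estimator averages the conditional expectations of a kernel given incomplete observations. We study the self-consistent version, in which these expectations are computed under the estimate itself, and ask whether its limit law depends on the kernel. The density is positive on a compact interval and has a square integrable derivative. The kernel is a regular symmetric density with unit variance. Consider an identifiable model without exact observations that satisfies a continuity condition, and bandwidths $h\to0$ with $\liminf nh^4>0$. We prove that the estimator is unique with probability tending to one, is uniformly consistent, and has a linear expansion whose leading random term does not involve the kernel. This gives explicit kernel-free normal limits, centred at the population solution, for regular interval censoring of types I and II and for convolution with a decreasing error density having one jump. For current status data with a locally $C^4$ density and a locally $C^1$ design, the leading bias is also kernel-free and the rate $n^{-4/11}$ is attained. The conclusion is reversed when the probability of an exact observation is bounded below, as in double and multiplicative censoring. There, under a further smoothness and boundary condition and with undersmoothing, the limit is governed by a geometric compound of the kernel.

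**Keywords and phrases:** Conditional kernel, density estimation, EMS algorithm, interval censoring, self-consistency.

## 1. Introduction

The kernel estimator of Rosenblatt [1] and Parzen [2] requires a bandwidth $h$ and a kernel $k$, and both appear in its limit law. The same is true of its usual extensions to incomplete data, which smooth a preliminary estimator such as the nonparametric maximum likelihood estimator (NPMLE) [3]. Ren [4] treated double censoring in this way, and Asgharian, Carone and Fakoor [5] treated multiplicative censoring. For current status data, Groeneboom, Jongbloed and Witte [6] and van Es and Graafland [7] obtained normal limits at rate $n^{-2/7}$, with variance proportional to $\int k'^2$. Groeneboom [8] proved a normal limit for a smooth estimator of the distribution function under separated type II censoring.

Yan, Qu, Li and Yuan [9] considered the conditional kernel $K(x|F,h,Y)$, the conditional expectation under $F$ of the complete-data kernel given the observation $Y$. They averaged it over the sample with the NPMLE $\hat F_n$ in place of $F$. Under a tightness assumption that they leave unverified, they stated limit laws that are free of $k$. However, the NPMLE is self-consistent [10], meaning that it equals the average of its own conditional laws given the observations. Hence

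$$\frac1n\sum_{i=1}^nK(x|\hat F_n,h,Y_i)=\frac1h\int k\Big(\frac{t-x}{h}\Big)\hat F_n(dt).$$

For current status data this is the smoothed NPMLE, whose limit law does depend on $k$ under the conditions of [6, Theorem 4.3]. The question suggested by [9] therefore remains. Can conditioning remove the kernel from the limit law, and in which models?

We answer it for the other natural choice of $F$, the distribution function of the density estimate itself. This estimator is not new. It is a fixed point of the smoothed EM (EMS) algorithm of Silverman, Jones, Wilson and Nychka [11]. It was proposed for mixtures by Goutis [12] and for interval censored data by Braun, Duchesne and Stafford [13]. Convergence of the iteration for large bandwidths is studied in [13, 14]. Crucinio, Doucet and Johansen [15] proved that a fixed point exists for continuous likelihoods bounded away from zero. Nychka [16] related a modified algorithm to penalized likelihood, and Eggermont and LaRiccia [17] obtained consistency and rates for a version with nonlinear smoothing, which maximizes a criterion. We know of no pointwise limit law for the fixed point with ordinary kernel smoothing.

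Under the conditions of Section 2, the answer depends on whether exact observations occur. Under interval censoring they do not. The estimator then smooths on a scale of about $\sqrt h$, which is much larger than the width of the kernel, and the shape of the kernel disappears from the limit. The same happens in the convolution model that we consider. When exact observations have probability bounded below, the estimator smooths on the scale $h$, and its linear expansion determines $k$.

Section 2 defines the estimator, states the results for the five models of [9], and then gives the two general theorems from which they follow. Section 3 discusses their scope. The proofs are in the Appendix.

## 2. The self-consistent estimator

Let $X$ have density $f_0$ and distribution function $F_0$ on $[0,1]$. Any other compact interval is reduced to this one by an affine map. We observe i.i.d. copies $Y_1,\dots,Y_n$ of an incomplete observation $Y$, with law $P$ and empirical law $P_n$. The kernel is reflected at the endpoints:

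$$s_h(x,t)=\frac1h\sum_{j\in\mathbb Z}\Big\{k\Big(\frac{x-t+2j}{h}\Big)+k\Big(\frac{x+t+2j}{h}\Big)\Big\},\qquad K(x|F,h,Y)=\mathbb E_F[s_h(x,X)\mid Y].$$

A *self-consistent conditional kernel estimator* $\hat f_n$ is a density $f$ on $[0,1]$, with distribution function $F$, that gives positive likelihood to the incomplete observations and solves

$$f(x)=\frac1n\sum_{i=1}^nK(x|F,h,Y_i),\qquad 0\le x\le1. \tag{2.1}$$

We write $f_h$ for a solution of the population equation

$$f(x)=\int K(x|F,h,y)\,P(dy). \tag{2.2}$$

It plays the role of the expectation of an ordinary kernel estimator. Let $H^r$ be the Sobolev space of order $r$ on $[0,1]$. We use the following conditions.

(C1). $k$ is a symmetric probability density with variance one. Its distributional derivative $k''$ is a finite signed measure, and $\int e^{a|t|}|k''|(dt)<\infty$ for some $a>0$.

(C2). $f_0\in H^1$ and $\min f_0>0$.

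(C3). $h=h_n\to0$ and $\liminf nh^4>0$.

(C4). $f_0\in H^3$ and $f_0'(0)=f_0'(1)=0$.

The unit variance in (C1) only fixes the unit of $h$. The Gaussian, Laplace, triangular, Epanechnikov and triweight kernels all qualify after rescaling. Condition (C4) is needed only where it is named. Throughout, $x\in(0,1)$ is fixed, and we abbreviate one recurring conclusion.

(U). For small $h$, equation (2.2) has exactly one solution $f_h$. With probability tending to one, (2.1) has exactly one solution $\hat f_n$. Moreover $\|f_h-f_0\|_\infty\to0$, and $\|\hat f_n-f_0\|_\infty\to0$ in probability.

### 2.1. Interval censoring type I

Here $Y=(T,1_{[X\le T]})$, where $T$ is independent of $X$ and has density $g$. Put

$$A(t)=\frac{g(t)}{F_0(t)\{1-F_0(t)\}}.$$

**Theorem 1.** *Assume (C1)–(C3) and that $g>0$ almost everywhere on $[0,1]$.*

*(i) Conclusion (U) holds.*

*(ii) If $g$ is continuous and positive at $x$, then*

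$$(nh^{3/2})^{1/2}\{\hat f_n(x)-f_h(x)\}\xrightarrow{D}N(0,\sigma^2),\qquad \sigma^2=2^{-11/4}\Big(\frac{f_0(x)^3}{A(x)}\Big)^{1/4}. \tag{2.3}$$

*(iii) If, in addition, $f_0$ is $C^4$ and $g$ is $C^1$ near $x$, then*

$$f_h(x)=f_0(x)+\tfrac12h^2B'(x)+o(h^2),\qquad B=-\frac1A\Big(\frac{f_0''}{f_0}\Big)'.$$

*In particular, for $h=cn^{-2/11}$,*

$$n^{4/11}\{\hat f_n(x)-f_0(x)\}\xrightarrow{D}N\big(\tfrac12c^2B'(x),\,c^{-3/2}\sigma^2\big).$$

**Remark 1.** (1) The estimators themselves agree to first order, as well as their limit laws. By Theorem 5 below, in the setting of the last display, the estimators computed from one sample with two different kernels differ at $x$ by $o_p(n^{-4/11})$.

(2) With a nonnegative kernel, the smoothed NPMLE has bias of order $h^2$ and variance of order $(nh^3)^{-1}$, which gives the rate $n^{-2/7}$. Self-consistency keeps the order of the bias and lowers the variance to order $(nh^{3/2})^{-1}$. The exponent $4/11$ is Stone's optimal exponent [18] for the derivative of a regression function with five derivatives. It is reached here by an estimator that is a probability density.

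(3) The variance in (2.3) equals the variance formula of [6] evaluated at the bandwidth $\{h^2/(2A(x)f_0(x))\}^{1/4}$ and at the kernel with Fourier transform $1/(1+t^4)$. This is Silverman's equivalent kernel for the cubic smoothing spline [19].

### 2.2. Interval censoring type II

Here $Y=(U,V,1_{[X\le U]},1_{[U<X\le V]})$, with $(U,V)$ independent of $X$. We assume that $(U,V)$ has a continuous density $g$ on the triangle $0\le u\le v\le1$, whose marginal densities satisfy $g_1+g_2>0$ on $[0,1]$.

**Theorem 2.** *Assume (C1)–(C3).*

*(i) Conclusion (U) holds.*

*(ii) (a) If $g(x,x)>0$, then*

$$\big\{nh^{3/2}\log^{1/4}(1/h)\big\}^{1/2}\{\hat f_n(x)-f_h(x)\}\xrightarrow{D}N\Big(0,\ \frac{2^{-11/4}f_0(x)}{g(x,x)^{1/4}}\Big).$$

*(b) If $g$ vanishes in a neighbourhood of the diagonal, then (2.3) holds with*

$$A(t)=\frac{g_1(t)}{F_0(t)}+\frac{g_2(t)}{1-F_0(t)}+\int_0^1\frac{g(s\wedge t,s\vee t)}{|F_0(t)-F_0(s)|}\,ds.$$

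*(iii) If (C4) holds and $h=cn^{-1/4}$, then $f_h(x)$ may be replaced by $f_0(x)$ in (ii).*

Case (a) is the non-separated case, in which arbitrarily short censoring intervals occur. They improve the rate by a logarithmic factor, but they do not bring the kernel back.

### 2.3. Convolution model

Here $Y=X+W$, where $W\ge0$ is independent of $X$ and has a known density $g$. We assume that $g$ is bounded, nonincreasing and absolutely continuous on $[0,\infty)$, with $\int_{\{g>0\}}g'^2/g<\infty$. Thus its only jump is at the origin. Exponential and half-normal errors are examples. Let $p_0$ be the density of $Y$.

**Theorem 3.** *Assume (C1)–(C3).*

*(i) Conclusion (U) holds.*

*(ii) The limit (2.3) holds with $A(x)=g(0)^2/p_0(x)$.*

*(iii) If (C4) holds and $h=cn^{-1/4}$, then $f_h(x)$ may be replaced by $f_0(x)$ in (ii).*

### 2.4. Double censoring and multiplicative censoring

Under double censoring, $X$ is observed if $U<X\le V$. Otherwise we observe the nearer of $U$ and $V$, and the side on which $X$ lies. We assume that $(U,V)$ is independent of $X$, that $U<V$ have continuous distributions on $\mathbb R$, and that $\alpha(t)=\Pr(U<t\le V)$ is positive on $[0,1]$.

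Under multiplicative censoring, $X$ is observed with a constant probability $\alpha>0$. Otherwise we observe its product with an independent uniform variable on $(0,1)$, and we know which case occurred. We assume that, before rescaling, the support of $X$ is a compact interval in $(0,\infty)$.

Let $\Pi_n$ put mass $1/n$ at each exactly observed $X_i$. For $0<a\le1$ define the geometric compound

$$k_a=\sum_{j\ge1}a(1-a)^{j-1}k^{*j},$$

where $k^{*j}$ is the $j$-fold convolution of $k$.

**Theorem 4.** *In either model, assume (C1), (C2), (C4), $nh^2\to\infty$ and $nh^5\to0$. Then (2.1) has a solution with probability tending to one. Any choice of solutions is uniformly consistent in probability and satisfies*

$$\hat f_n(x)-f_0(x)=\frac1{\alpha(x)h}\int k_{\alpha(x)}\Big(\frac{t-x}h\Big)(\Pi_n-\mathbb E\Pi_n)(dt)+o_p\big((nh)^{-1/2}\big). \tag{2.4}$$

*Consequently,*

$$(nh)^{1/2}\{\hat f_n(x)-f_0(x)\}\xrightarrow{D}N\Big(0,\ \frac{f_0(x)}{\alpha(x)}\int k_{\alpha(x)}^2\Big).$$

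**Remark 2.** The Fourier transform $\hat k_a=a\hat k/\{1-(1-a)\hat k\}$ determines $\hat k$. By (2.4), the estimators built from any two distinct kernels therefore differ on the scale $(nh)^{-1/2}$ of their own errors. Since $k_a\ge ak$, the limiting variance is unbounded over the kernels allowed by (C1).

### 2.5. Summary

Suppose that, given $X=t$, the observation $Y$ has density $q(y|t)$ with respect to a $\sigma$-finite measure $\nu$. Write

$$p_v(y)=\int_0^1q(y|t)v(t)\,dt,\qquad p_0=p_{f_0},\qquad I(v,w)=P\Big[\frac{p_vp_w}{p_0^2}\Big],\qquad I(v)=I(v,v).$$

Thus $I$ is the Fisher information form. Two conditions on the model suffice.

(C5). For every $t\in[0,1]$, $\int\sup_{|s-t|\le\epsilon}|q(y|s)-q(y|t)|\,\nu(dy)\to0$ as $\epsilon\to0$, the suprema being measurable.

(C6). $I(v)>0$ for every continuous $v\ne0$ with $\int v=0$.

Condition (C5) excludes exact observations, and (C6) is identifiability among continuous densities. Put $\lambda=h^2/2$ and $\mathcal H=\{v\in H^1:\int v=0\}$, with the inner product

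$$\langle v,w\rangle_h=I(v,w)+\lambda\int_0^1\frac{v'w'}{f_0}$$

and its norm $\|\cdot\|_h$. Let $\phi_x\in\mathcal H$ satisfy $\langle\phi_x,v\rangle_h=v(x)$ for all $v\in\mathcal H$, and set

$$\tau_h(x)=\|\phi_x\|_h,\qquad \sigma_h^2(x)=I(\phi_x).$$

None of these objects involves $k$. For $v\in\mathcal H$ we write $\bar v(t)=\int_0^tv$.

**Theorem 5.** *Assume (C1)–(C3), (C5) and (C6).*

*(i) Conclusion (U) holds.*

*(ii) We have*

$$\hat f_n(x)-f_h(x)=\frac1n\sum_{i=1}^n\mathbb E_{F_0}\Big[\frac{\phi_x(X_i)}{f_0(X_i)}\,\Big|\,Y_i\Big]+o_p\Big(\frac{\tau_h(x)}{\sqrt n}\Big). \tag{2.5}$$

*If $\liminf\sigma_h(x)/\tau_h(x)>0$, then $\sqrt n\{\hat f_n(x)-f_h(x)\}/\sigma_h(x)\xrightarrow{D}N(0,1)$.*

*(iii) If (C4) holds and $I(v)\ge c\int\bar v^2$ on $\mathcal H$ for some $c>0$, then $f_h(x)-f_0(x)=o(h^2\tau_h(x))$.*

The leading term in (2.5) is again an average of conditional kernels, but the kernel $\phi_x/f_0$ is now determined by the model. In Theorems 1–3 the ratio $\sigma_h(x)/\tau_h(x)$ tends to $1/2$.

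For the opposite case, suppose that, given $X=t$, we observe $X$ exactly with probability $\alpha(t)$. Otherwise we observe a variable with subdensity $q(y|t)$, where $\int q(y|t)\nu(dy)=1-\alpha(t)$.

**Theorem 6.** *Assume (C1), (C2), (C4), (C5), $\min\alpha>0$, $nh^2\to\infty$ and $nh^5\to0$. Suppose that $\varsigma^2(t)=\int_{\{p_0>0\}}q(y|t)^2p_0(y)^{-1}\nu(dy)$ is bounded near $x$. Then the conclusions of Theorem 4 hold.*

## 3. Discussion

The mechanism behind these results is repeated smoothing. Solving (2.1) amounts to applying the kernel again and again, while the data remove part of the accumulated blur at each pass. Exact observations remove a fixed fraction of it, so a geometric number of convolutions survives. Without them, the fraction removed at fine scales tends to zero. Many convolutions then accumulate, and only the variance of $k$ matters.

The results have several limits. We assume a known compact support on which $f_0$ is bounded below, and Theorem 5 does not cover $h=o(n^{-1/4})$. In Theorems 2 and 3, centring at $f_0$ is proved only under (C4) and at $h=cn^{-1/4}$. For Gaussian convolution, Theorem 5 gives (U) and (2.5), but we do not claim a nondegenerate limit, because we have no lower bound on $\sigma_h/\tau_h$. Finally, the theorems concern the solution of (2.1) in large samples. We have not studied the convergence of the fixed-point iteration or finite-sample performance.

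## Appendix

The proof of Theorem 5 has three steps. We first rewrite (2.1) as a differential equation in which $k$ enters only through an operator close to the identity. We then show that every solution is close to $f_0$. As no criterion is being maximized, we use a ground state identity for this, a device known from Hardy inequalities [20]. Finally we linearize in the norm $\|\cdot\|_h$, in the manner of the theory of penalized likelihood [21, 22].

Positive constants $c,C$ do not depend on $n$ or $h$, and $h$ is small. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$, and $\|\cdot\|_*$ is the dual norm of $\|\cdot\|_h$.

### A.1. Preliminaries

Extend functions on $[0,1]$ evenly and with period two. Then $Sv=\int_0^1s_h(\cdot,t)v(t)dt$ is convolution with $h^{-1}k(\cdot/h)$. It multiplies the $j$th coefficient $v_j$ in the orthonormal cosine basis by $\hat k(t_j)$, where $t_j=\pi jh$. We shall use

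$$\mathcal E(v):=\langle v,v-Sv\rangle=\frac12\iint s_h(s,t)\{v(s)-v(t)\}^2ds\,dt\le\min\{2\|v\|^2,\lambda\|v'\|^2\}.$$

Put $\ell(t)=q(Y|t)/p_0(Y)$, so that $p_v/p_0=\langle\ell,v\rangle$. The function $t\mapsto\int_{\{p_0=0\}}q(y|t)\nu(dy)$ is continuous and has integral zero against $f_0$. It therefore vanishes, and $P\ell(t)=\int q(y|t)\nu(dy)$ for all $t$.

By (C5), for any $\eta>0$ we can cover $[0,1]$ by finitely many open intervals, on each of which the oscillation of $\ell$ has mean at most $\eta$. Hence $P\|\ell\|_\infty<\infty$. Since $\int\ell\le1/\min f_0$, we get $P\|\ell\|^2<\infty$ and $I(v)\le C\|v\|^2$. The same covers and the strong law give, almost surely,

$$\|(P_n-P)\ell\|_\infty\to0,\qquad \lim_{\epsilon\to0}\limsup_n\sup_{|s-t|\le\epsilon}P_n|\ell(s)-\ell(t)|=0. \tag{A.1}$$

Let $M$ multiply $v_j$ by $m(t_j)$, where

$$m(t)=\frac{t^2\hat k(t)}{2\{1-\hat k(t)\}},\qquad m(0)=1.$$

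**Lemma 1.** *We have $Mv(t)=\int v(t-hs)\mu(ds)$, where $\mu$ is a symmetric signed measure of mass one and $|\mu|$ has an exponential moment. Uniformly over $v\in H^1$,*

$$\|(Mv)'\|\le C\|v'\|,\qquad \|Mv-v\|\le Ch\|v'\|,\qquad \|Mv-v\|_\infty\le Ch^{1/2}\|v'\|,$$

*and $I(Mv-v)\le o(1)h^2\|v'\|^2$.*

*Proof.* By (C1), $k$ is continuous and decays exponentially. In particular $s_h\le C/h$. In a strip around the real axis, $\hat k$ is analytic and $|\hat k(z)|\le C/(1+|z|^2)$. In a narrower strip, the only zero of $1-\hat k$ is the double zero at the origin, so $m$ is analytic and bounded there.

Now $m=z^2\hat k/2+\hat km$. The first term is the transform of $-k''/2$. By shifting the contour of integration, the second is the transform of an exponentially decaying function. This gives $\mu$, and the first three bounds follow from the corresponding bounds for translations. Finally,

$$\langle\ell,Mv-v\rangle^2\le h^2\|v'\|^2\sum_{j\ge1}\ell_j^2\,\frac{\{m(t_j)-1\}^2}{t_j^2}.$$

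Since $|m(t)-1|\le C\min(t^2,1)$, the mean of the sum tends to zero by dominated convergence. ∎

**Lemma 2.** *Under the conditions of Theorem 5:*

*(a) $\|v\|_{H^1}\le Ch^{-1}\|v\|_h$ and $\|v\|_\infty\le o(h^{-1})\|v\|_h$, uniformly over $v\in\mathcal H$;*

*(b) $h\tau_h^2(x)\to\infty$;*

*(c) $\|\ell\|_*\le C/h$ and $P\|\ell\|_*^2\le Ch^{-2/3}$.*

*Proof.* (a) The first bound is Poincaré's inequality. If the second fails, then along a sequence $h\to0$ there are $v_h$ with $\|v_h\|_\infty=1$ and $\|v_h\|_h\le Ch$. They are bounded in $H^1$, so a subsequence converges uniformly to some $v\ne0$ with $\int v=0$ and $I(v)=0$. This contradicts (C6).

(b) Take $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(0)=1$ and $\int\varphi=0$. For fixed $R$, let $v=\varphi((\cdot-x)/(Rh))$. Then $h^{-1/2}v\to0$ weakly in $L^2$, so $I(v)=o(h)$ by dominated convergence. Hence $\tau_h^{-2}(x)\le\|v\|_h^2\le o(h)+Ch/R$, and $R$ is arbitrary.

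(c) The first bound follows from (a) and $\int\ell\le C$. On the subspace of $\mathcal H$ where the first $N$ cosine coefficients vanish, $\|v\|\le C\|v\|_h/(hN)$. This subspace contributes at most $C(hN)^{-2}P\|\ell\|^2$ to $P\|\ell\|_*^2$. Its orthogonal complement has an orthonormal basis $w_1,\dots,w_N$ and contributes $\sum_iI(w_i)\le N$. Take $N=\lceil h^{-2/3}\rceil$. ∎

Lemmas 1 and 2 imply, uniformly over $\|v\|_h\le1$,

$$\|Mv\|_h\le C,\qquad \|Mv\|_\infty=o(h^{-1}),\qquad |Mv(x)-v(x)|=o(\tau_h(x)). \tag{A.2}$$

Let $a_n(y)$ be nonrandom and uniformly bounded. Lemma 2(c) gives $P\|\ell\|_*^4\le Ch^{-8/3}$. Computing second moments in the dual norm and in the Hilbert–Schmidt norm, and using (C3), we obtain

$$\|(P_n-P)[a_n\ell]\|_*=O_p(n^{-1/2}h^{-1/3}), \tag{A.3}$$

$$\sup_{\|v\|_h,\|w\|_h\le1}\big|(P_n-P)[a_n\langle\ell,v\rangle\langle\ell,w\rangle]\big|=O_p(n^{-1/2}h^{-4/3})=O_p(h^{2/3}). \tag{A.4}$$

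### A.2. Control of all solutions

Let $Q$ be $P$ or $P_n$. Put $D_f(t)=Q[q(Y|t)/p_f(Y)]$, $D_0=Q\ell$ and $Z=D_0-1$. Equations (2.1) and (2.2) read

$$f=Su,\qquad u=fD_f, \tag{A.5}$$

and $u$ is a probability density. Define $I_Q$ like $I$, with $Q$ in place of $P$. Call $Q$ *$\kappa$-regular* if

$$\|Z\|_\infty\le\tfrac12,\qquad \|Z\|\le\kappa h^2,\qquad |I_Q(v,w)-I(v,w)|\le h^{1/2}\|v\|_h\|w\|_h\quad\text{on }\mathcal H.$$

The law $P$ is always $\kappa$-regular. By (A.1), (A.4), (C3) and $\mathbb E\|Z\|^2\le C/n$, the law $P_n$ is $\kappa$-regular with probability arbitrarily close to one when $\kappa$ and then $n$ are large. In this subsection constants may depend on $\kappa$.

For $\gamma\in f_0+\mathcal H$ with $M\gamma>0$, define a linear functional on $\mathcal H$ by

$$\Psi_Q(\gamma)(v)=\lambda\int\gamma'\Big(\frac v{M\gamma}\Big)'-Q\Big[\frac{p_v}{p_{M\gamma}}\Big].$$

**Lemma 3.** *Let $Q$ be $\kappa$-regular. Every solution of (A.5) has the form $f=M\gamma$, where $\Psi_Q(\gamma)=0$ and $\|\gamma-f_0\|_h\le Ch$. Conversely, if $\Psi_Q(\gamma)=0$, then $M\gamma$ solves (A.5).*

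*Proof.* *Step 1: positivity.* A solution $f$ is continuous and satisfies $f\le C/h$. Hence $D_f\ge ch$, and $f\ge(ch)^jS^jf$ for every $j$. As $S^jf\to1$ uniformly when $j\to\infty$, we have $\min f>0$. So $\log u$ is bounded, although not yet uniformly in $h$.

*Step 2: the ground state identity.* Let $\psi=f_0^{1/2}D_0$, which lies between $c$ and $C$, and let $r=\log(u/\psi)$. Since $1/D_f=Su/u$ and $s_h$ is symmetric,

$$\int\frac{\psi^2}{D_f}-\langle\psi,S\psi\rangle=\iint s_h(s,t)\psi(s)\psi(t)\big[\cosh\{r(s)-r(t)\}-1\big]ds\,dt. \tag{A.6}$$

The Cauchy–Schwarz inequality gives $D_0^2/D_f\le Q[q(Y|\cdot)p_f/p_0^2]$. Integrating against $f_0$,

$$\int\psi^2/D_f\le Q[p_f/p_0]=1+\langle f,Z\rangle.$$

Also $\langle f_0,Z\rangle=0$, so $\|\psi\|^2\ge1$. Moreover $\mathcal E(\psi)\le2\mathcal E(f_0^{1/2})+C\|Z\|^2\le Ch^2$. Hence $\langle\psi,S\psi\rangle\ge1-Ch^2$. Put

$$H(s)=\int s_h(s,t)\big[\cosh\{r(s)-r(t)\}-1\big]dt,\qquad \Theta=\int H.$$

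Since $\|f\|\le\|f\|_\infty^{1/2}$, identity (A.6) yields

$$\Theta\le Ch^2(1+\|f\|_\infty^{1/2})\le Ch^{3/2}. \tag{A.7}$$

*Step 3: uniform bounds.* We have $\mathcal E(r)\le\Theta$. The function $t^2\hat k^2/(1-\hat k)=2m\hat k$ is bounded, so $\|(Sr)'\|^2\le C\Theta/h^2$. Let $R=\max Sr$. Then $Sr\ge R-1$ on an interval of length at least $c/(1+\Theta/h^2)$. By Jensen's inequality, $f=S(\psi e^r)\ge ce^{Sr}$. As $\int f=1$, we conclude that $e^R\le C(1+\Theta/h^2)$.

Jensen's inequality also gives $\cosh(r-Sr)\le1+H$, so $u\le Ce^R(1+H)$. Applying $S$ and using both bounds in (A.7),

$$\|f\|_\infty\le C(1+\Theta/h^2)(1+\Theta/h)\le C(1+\|f\|_\infty^{1/2}).$$

Thus $\|f\|_\infty\le C$, $\Theta\le Ch^2$ and $\|(Sr)'\|\le C$. Since $1=\int u\le Ce^R(1+\Theta)$, we have $Sr\ge-C$, and hence $f\ge c$. It follows that $D_f$ and $u$ lie between $c$ and $C$. Therefore

$$\mathcal E(u)\le C\{\mathcal E(r)+\mathcal E(\psi)\}\le Ch^2.$$

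*Step 4: the differential equation.* Define $\gamma$ by its cosine coefficients $\gamma_0=1$ and $\gamma_j=2t_j^{-2}\{1-\hat k(t_j)\}u_j$. Then $M\gamma=f$. Since $1-\hat k(t)\le t^2/2$, we have $\lambda\|\gamma'\|^2\le\mathcal E(u)$. Hence $\|\gamma'\|\le C$ and $\|f'\|\le C$. Comparing coefficients,

$$\lambda\int\gamma'\chi'=\langle u-f,\chi\rangle,\qquad\chi\in H^1. \tag{A.8}$$

Taking $\chi=v/f$ shows that $\Psi_Q(\gamma)=0$. For $v=f-f_0$ this equation becomes

$$Q\Big[\frac{p_v^2}{p_0p_f}\Big]=\langle v,Z\rangle-\lambda\int\gamma'(v/f)'\le Ch^2.$$

So $I_Q(v)\le Ch^2$, and regularity gives $\|v\|_h\le Ch$. Lemma 1 gives $\|f-\gamma\|_h\le Ch$, which proves the first assertion.

Conversely, let $\Psi_Q(\gamma)=0$, $f=M\gamma$ and $u=fD_f$. Testing with $v=f(\chi-\int f\chi)$ gives (A.8), that is, $t_j^2\gamma_j/2=u_j-f_j$. Multiplying by $\hat k(t_j)$ and using $f_j=m(t_j)\gamma_j$ gives $f_j=\hat k(t_j)u_j$, which is (A.5). ∎

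Fix $\kappa'$ and let $\mathcal B=\{\gamma\in f_0+\mathcal H:\|\gamma-f_0\|_h\le\kappa'h\}$. By Lemmas 1 and 2, uniformly over $\mathcal B$, the functions $\gamma$ and $M\gamma$ are bounded in $H^1$ and $\|M\gamma-f_0\|_\infty\to0$. For $\gamma,\tilde\gamma\in\mathcal B$, with $f=M\gamma$ and $\tilde f=M\tilde\gamma$, subtraction gives the exact identity

$$\Psi_Q(\gamma)(v)-\Psi_Q(\tilde\gamma)(v)=L(\gamma-\tilde\gamma,v),$$

where

$$L(w,v)=\lambda\int w'\Big(\frac vf\Big)'-\lambda\int\tilde\gamma'\Big(\frac{v\,Mw}{f\tilde f}\Big)'+Q\Big[\frac{p_v\,p_{Mw}}{p_f\,p_{\tilde f}}\Big]. \tag{A.9}$$

**Lemma 4.** *Uniformly over $\kappa$-regular $Q$, over $\gamma,\tilde\gamma\in\mathcal B$ and over $v,w\in\mathcal H$,*

$$|L(w,v)-\langle w,v\rangle_h|\le o(1)\|w\|_h\|v\|_h.$$

*Proof.* Let $\|v\|_h=\|w\|_h=1$. The derivatives of $v$, $w$ and $Mw$ have $L^2$ norm $O(1/h)$, and the functions themselves have supremum norm $o(1/h)$. Hence the first term of (A.9) is $\lambda\int w'v'/f_0+o(1)$, and the second is $o(1)$. Since $p_fp_{\tilde f}/p_0^2\to1$ uniformly, the third term is $I_Q(v,Mw)+o(1)$. By regularity and Lemma 1, this equals $I(v,w)+o(1)$. ∎

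### A.3. Proof of Theorem 5

(i) We have

$$Q\Big[\frac{p_v}{p_{Mf_0}}\Big]=\langle Z,v\rangle-Q\Big[\frac{p_v\,p_{Mf_0-f_0}}{p_0\,p_{Mf_0}}\Big].$$

Lemmas 1 and 2 therefore give $\|\Psi_Q(f_0)\|_*\le C_0h$, where $C_0$ depends on $\kappa$ but not on $\kappa'$. Choose $\kappa'$ larger than $2C_0$ and than the constant of Lemma 3.

Identify functionals with elements of $\mathcal H$. By Lemma 4, the map $\gamma\mapsto\gamma-\Psi_Q(\gamma)$ has Lipschitz constant at most $1/2$ on $\mathcal B$, and so maps $\mathcal B$ into itself. Thus $\Psi_Q$ has exactly one zero in $\mathcal B$. Lemma 3 now gives (U).

(ii) Let $\hat\gamma$ and $\gamma_h$ be the zeros for $P_n$ and $P$, and put $w=\hat\gamma-\gamma_h$. Let $L_n$ be the form (A.9) for $(P_n,\hat\gamma,\gamma_h)$, and let $L_h$ be the nonrandom form for $(P,\gamma_h,\gamma_h)$. Then

$$L_n(w,v)=(P_n-P)[p_v/p_{f_h}],\qquad v\in\mathcal H.$$

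Lemma 4 and (A.3) give $\|w\|_h=O_p(n^{-1/2}h^{-1/3})$. Hence $\|\hat f_n-f_h\|_{H^1}=O_p(h^{2/3})$. We compare (A.9) term by term, using (A.4) for the last term and the fact that $H^1$ is an algebra for the first two. This gives

$$\sup_{\|z\|_h,\|v\|_h\le1}|L_n(z,v)-L_h(z,v)|=O_p(h^{2/3}).$$

By Lemma 4 there is a nonrandom $\chi\in\mathcal H$ with $L_h(z,\chi)=Mz(x)$ for all $z\in\mathcal H$. By the same lemma and (A.2), $\|\chi-\phi_x\|_h=o(\tau_h(x))$. Therefore

$$\hat f_n(x)-f_h(x)=L_h(w,\chi)=(P_n-P)[p_\chi/p_{f_h}]+O_p\big(n^{-1/2}h^{1/3}\tau_h(x)\big).$$

Moreover,

$$P\Big(\frac{p_\chi}{p_{f_h}}-\frac{p_{\phi_x}}{p_0}\Big)^2\le CI(\chi-\phi_x)+C\|f_h-f_0\|_\infty^2I(\phi_x)=o(\tau_h^2(x)).$$

The variable $p_{\phi_x}/p_0$ is the conditional expectation in (2.5), and it has mean zero. This proves (2.5). It also has variance $\sigma_h^2(x)$ and is bounded by $C\tau_h(x)/h=o(\sqrt n\,\tau_h(x))$. Lindeberg's theorem gives the normal limit.

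(iii) The functional $v\mapsto\int vf_0''/f_0=-\int\bar v\,(f_0''/f_0)'$ is bounded by $CI(v)^{1/2}$. Apply the Riesz theorem in the completion of $\mathcal H$ under $I$. For each $\epsilon>0$ we find $\beta\in\mathcal H$ such that

$$\Big|I(\beta,v)-\int vf_0''/f_0\Big|\le\epsilon I(v)^{1/2},\qquad v\in\mathcal H.$$

Put $\gamma^\circ=f_0+\lambda\beta-(M-1)f_0$. By (C4) and $|m(t)-1|\le Ct^2$, we have $\|\gamma^\circ-f_0\|_{H^1}=O(h^2)$. Also

$$M\gamma^\circ=f_0+\lambda\beta+(M-1)(\gamma^\circ-f_0),$$

and the last term has $L^2$ norm $O(h^3)$. Integrating by parts and using $P[p_v/p_0]=0$, we obtain

$$\Psi_P(\gamma^\circ)(v)=-\lambda\int vf_0''/f_0+\lambda I(\beta,v)+O(h^3)\|v\|_h.$$

Lemma 4 gives $\|\gamma_h-\gamma^\circ\|_h\le2\epsilon\lambda+O(h^3)$. By (A.2),

$$|f_h(x)-f_0(x)|\le O(h^2)+2\tau_h(x)\{2\epsilon\lambda+O(h^3)\}.$$

Since $\tau_h(x)\to\infty$ and $\epsilon$ is arbitrary, the claim follows. ∎

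### A.4. The variance in Theorems 1–3

**Lemma 5.** *Let $a_h$ be a positive constant, or a positive constant times $\log(1/h)$. Put $b=\{\lambda/(a_hf_0(x))\}^{1/4}$. Suppose that the following hold as $h\to0$.*

*(L1) If $\bar v=\varphi((\cdot-x)/b)$ for a fixed $\varphi\in C_c^\infty(\mathbb R)$, then $I(v)\le(1+o(1))a_h\int\bar v^2$.*

*(L2) For each fixed $R$ and $J=[x-Rb,x+Rb]$, we have $I(v)\ge(1-o(1))a_h\inf_{d\in\mathbb R}\int_J(\bar v-d)^2$, uniformly over $v\in\mathcal H$.*

*Then*

$$\sigma_h^2(x)\sim\tfrac14\tau_h^2(x)\sim2^{-11/4}\{f_0(x)^3/a_h\}^{1/4}h^{-3/2}.$$

*Proof.* We have $\tau_h^{-2}(x)=\min\{\|v\|_h^2:v(x)=1\}$. By Fourier transformation,

$$\min_{y'(0)=1}\int_{\mathbb R}(y^2+y''^2)=\Big(\frac1{2\pi}\int\frac{t^2\,dt}{1+t^4}\Big)^{-1}=2\sqrt2.$$

The corresponding minima over $[-R,R]$ increase to this value. Indeed, their minimizers have a subsequence converging weakly in $H^2_{\rm loc}$, and the functional is lower semicontinuous.

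Substitute $\bar v(t)-d=b\,y((t-x)/b)$. Then (L1), together with the density of $C_c^\infty$ in $H^2(\mathbb R)$, gives the upper bound in

$$\tau_h^{-2}(x)\sim2\sqrt2\,a_hb^3,$$

and (L2) gives the lower bound.

Next, diagonalize the compact form $I$ with respect to $\int v'w'/f_0$, with eigenvalues $\theta_j$ and orthonormal eigenfunctions $e_j$. Then

$$\Phi(\lambda):=\lambda\tau_h^2(x)=\sum_j\frac{\lambda\,e_j(x)^2}{\theta_j+\lambda},\qquad \sigma_h^2(x)=\sum_j\frac{\theta_je_j(x)^2}{(\theta_j+\lambda)^2}=\Phi'(\lambda).$$

The function $\Phi$ is concave, and $\Phi(s\lambda)/\Phi(\lambda)\to s^{1/4}$ for each $s>0$. Bounding $\Phi'$ by difference quotients on both sides and letting $s\to1$ gives $\lambda\Phi'/\Phi\to1/4$. ∎

By Theorem 5 and Lemma 5, parts (i) and (ii) of Theorems 1–3 follow once we verify (C5), (C6), (L1) and (L2). Part (iii) of Theorems 2 and 3 also needs $I(v)\ge c\|\bar v\|^2$.

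In the two censoring models, take $\nu$ to be the law of the inspection times multiplied by counting measure. Then $q$ is an indicator, and (C5) holds because the inspection times have no atoms.

*Proof of Theorem 1(i) and (ii).* Here $I(v)=\int A\bar v^2$. This gives (C6), and it gives (L1) and (L2) with $a_h=A(x)$. ∎

*Proof of Theorem 2.* Here

$$I(v)=\iint_{s<t}\Big[\frac{\bar v(s)^2}{F_0(s)}+\frac{\{\bar v(t)-\bar v(s)\}^2}{F_0(t)-F_0(s)}+\frac{\bar v(t)^2}{1-F_0(t)}\Big]g(s,t)\,ds\,dt.$$

Thus $I(v)\ge\int(g_1+g_2)\bar v^2\ge c\|\bar v\|^2$, which also gives (C6).

In case (a), put $\rho=g(x,x)/f_0(x)$ and $a_h=\rho\log(1/h)$. Then $a_h\sim2\rho\log(1/b)$. Given $\epsilon>0$, choose $\eta$ such that $g(s,t)/\{F_0(t)-F_0(s)\}$ lies between $(1\pm\epsilon)\rho/(t-s)$ for $s<t$ within $\eta$ of $x$. Keeping only the middle term, and only pairs with exactly one point in $J$,

$$I(v)\ge(1-\epsilon)\rho\int_{Rb<|t-x|<\eta}\frac{dt}{|t-x|+Rb}\ \inf_d\int_J(\bar v-d)^2.$$

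The integral in $t$ is asymptotic to $2\log(1/b)$, which proves (L2).

For (L1), choose $R$ so that $\bar v$ is supported in $J$. The two outer terms are $O(b)$. In the middle term, pairs within $2Rb$ of $x$ contribute $O(b)$, because $\bar v$ has Lipschitz constant $O(1/b)$. Pairs with one point farther than $\eta$ from $x$ also contribute $O(b)$. The remaining pairs contribute at most $(1+\epsilon+o(1))\,2\rho\log(1/b)\int\bar v^2$. This proves (L1).

In case (b), expanding the square gives

$$I(v)=\int A\bar v^2-\iint k_0(s,t)\bar v(s)\bar v(t)\,ds\,dt$$

for a bounded function $k_0$. This gives (L1) with $a_h=A(x)$. For (L2), split $\bar v=\bar v1_J+\bar v1_{J^c}$. The quadratic form is nonnegative on the second piece, so

$$I(v)\ge\int_JA\bar v^2-C|J|^{1/2}\|\bar v\|^2\ge\int_JA\bar v^2-C|J|^{1/2}I(v).$$

This proves (L2). ∎

*Proof of Theorem 3.* Condition (C5) holds because $g$ has bounded variation. With $\bar v=0$ outside $[0,1]$,

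$$p_v(y)=g(0)\bar v(y)+\int_0^yg'(y-t)\bar v(t)\,dt.$$

Since $g'\in L^2$, this Volterra equation has a resolvent $\rho\in L^2[0,1]$, and $g(0)\bar v=p_v+\rho*p_v$ on $[0,1]$. As $p_0$ is bounded,

$$\|\rho*p_v\|_\infty\le C\|p_v\|\le CI(v)^{1/2}.$$

Hence $\|\bar v\|^2\le CI(v)$, which gives (C6). Also

$$g(0)\Big(\int_J\bar v^2\Big)^{1/2}\le\Big(\sup_Jp_0^{1/2}+C|J|^{1/2}\Big)I(v)^{1/2}.$$

Since $p_0$ is continuous, (L2) follows with $a_h=g(0)^2/p_0(x)$.

For $t$ near $x$ and $y\ge t$ we have $p_0(y)\ge cg(y-t)$. For $y\le1$ this holds because $p_0(y)\ge c$, and for $y>1$ it holds because $g$ is nonincreasing. Thus $\int_t^\infty g'(y-t)^2/p_0(y)\,dy\le C$. For $\bar v$ as in (L1), Minkowski's inequality gives

$$I(v)^{1/2}\le g(0)\Big(\int\bar v^2/p_0\Big)^{1/2}+C\int|\bar v|.$$

The last term is $O(b)=o(b^{1/2})$, which proves (L1). ∎

### A.5. Proof of Theorem 1(iii)

No boundary condition is assumed here, so the argument is local. Let $J=[x-\eta,x+\eta]\subset(0,1)$ lie inside a neighbourhood where the smoothness assumptions hold and $g>0$. Let $\Gamma$ and $F_h$ be the primitives on $\mathbb R$ of $\gamma_h$ and $f_h$ that vanish at zero. Then $F_h=M\Gamma$, where $M$ acts by the convolution in Lemma 1.

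Put $A_h=g/\{F_h(1-F_h)\}$. For $Q=P$, differentiation gives $D_{f_h}'=A_h(F_h-F_0)$. By (A.8), $-\lambda\gamma_h''=f_h(D_{f_h}-1)$. Hence

$$\lambda(\Gamma'''/f_h)'+A_h(M\Gamma-F_0)=0\quad\text{on }J. \tag{A.10}$$

Choose $F_1\in C_c^5(\mathbb R)$ equal to $F_0$ on $J$, and put $N_h=(MF_1-F_1)/\lambda$. By the symmetry of $\mu$, the function $N_h$ and its first two derivatives are bounded uniformly in $h$. Let $\Lambda$ be the tangent line of $B-N_h$ at $x$, and put $z=\Gamma-F_1-\lambda\Lambda$. Since $M\Lambda=\Lambda$,

$$F_h-F_0=Mz+\lambda(N_h+\Lambda)\quad\text{on }J. \tag{A.11}$$

In particular $f_h(x)-f_0(x)=Mz'(x)+\lambda B'(x)$. It remains to show that $Mz'(x)=o(\lambda)$.

In terms of $z$, equation (A.10) is

$$\lambda\Big(\frac{z'''}{f_h}\Big)'+A_hMz=\lambda A_h(B-N_h-\Lambda)+\lambda(A-A_h)B+\lambda\Big\{f_0''\Big(\frac1{f_0}-\frac1{f_h}\Big)\Big\}'.$$

Set $b=\lambda^{1/4}$ and $y(s)=z(x+bs)/(\lambda b)$. In the variable $s$, the operator $M$ acts on the scale $h/b=\sqrt2\,b$. For $|s|\le\eta/b$ we obtain

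$$(a_1y''')'+a_2My=r_0+r_1', \tag{A.12}$$

where $a_1(s)=1/f_h(x+bs)$ and $a_2(s)=A_h(x+bs)$. On this interval both coefficients lie between $c$ and $C$, and $\int a_1'^2\le Cb$. By (A.11),

$$|r_0(s)|\le C|s|\,\varpi(b|s|)+Cb^4|My(s)|+Cb^3,\qquad |r_1(s)|\le Cb^2\{1+|My'(s)|\}.$$

Here $\varpi$ is a bounded modulus of continuity for $(B-N_h)'$ that does not depend on $h$.

Let $\omega(s)=1/\cosh(\epsilon s)$, with $0<\epsilon\le1$, and put

$$\mathcal N^2=\int_{\mathbb R}\omega^2(y^2+y'^2+y''^2).$$

We have $|\omega'|,|\omega''|\le\epsilon\omega$ and $\omega(s)\le e^{|s-t|}\omega(t)$. Integration by parts, Sobolev's inequality and the exponential moment of $|\mu|$ give

$$\mathcal N^2\le C\int\omega^2(y^2+y''^2),\qquad \|\omega(My-y)\|_{L^2(\mathbb R)}\le Cb\,\mathcal N,$$

$$\|\omega y\|_\infty+\|\omega y'\|_\infty+\|\omega My'\|_{L^2(\mathbb R)}+|My'(0)|\le C\mathcal N,$$

with $C$ independent of $\epsilon$.

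Let $\zeta$ be a smooth cutoff with bounded derivatives, equal to one for $|s|\le\eta/(2b)$ and supported in $|s|<\eta/b$. Multiply (A.12) by $\zeta\omega^2y$ and integrate. Integrate by parts twice in the first term and once in the last. Only derivatives of $y$ up to order two remain. Since $\gamma_h$ is bounded in $H^1$, their $L^2$ norms on $[s,s+1]$ are at most $Cb^{-5}(1+|s|)$. The region $|s|>\eta/(2b)$ therefore contributes $o(1)$ to every term, and to $\mathcal N^2$.

The left side is then at least

$$c\int\omega^2(y''^2+y^2)-C(\epsilon+b^{1/2})\mathcal N^2-o(1).$$

For fixed $\epsilon$, dominated convergence shows that the right side is at most $o(1)(1+\mathcal N+\mathcal N^2)$. Choosing $\epsilon$ small gives $\mathcal N\to0$. Hence $Mz'(x)=\lambda My'(0)=o(\lambda)$. The limit for $h=cn^{-2/11}$ now follows from (2.3). ∎

### A.6. Proofs of Theorems 6 and 4

*Proof of Theorem 6.* Set $\ell=0$ for exact observations. Then $P\ell=1-\alpha$, which is continuous, and $P\ell(t)^2=\varsigma^2(t)$. The facts (A.1) and $P\|\ell\|^2<\infty$ remain valid. Define $D_f$ and $D_0$ with $Q=P_n$, exact observations contributing zero, and put $Z=(P_n-P)\ell$. Equation (2.1) reads

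$$f=S\Pi_n+S(fD_f). \tag{A.13}$$

*Step 1: existence.* The cosine expansion gives

$$\mathbb E\|S(\Pi_n-\mathbb E\Pi_n)\|_\infty\le Cn^{-1/2}\sum_{j\ge0}|\hat k(t_j)|\le\frac C{h\sqrt n}\to0. \tag{A.14}$$

So $S\Pi_n\to\alpha f_0$ uniformly, in probability. When $S\Pi_n\ge c$, the right side of (A.13) is a continuous compact map of the set of continuous densities $f\ge S\Pi_n$ into itself. Schauder's theorem gives a solution. Every solution satisfies $f\ge c$.

*Step 2: consistency.* We first show that $\Delta=D_f-(1-\alpha)$ tends to zero uniformly. By passing to subsequences, we may work on a realization for which (A.1) holds and $S\Pi_n\to\alpha f_0$ uniformly. Since $f\ge c$, the functions $D_f$ are bounded and asymptotically equicontinuous. Along a further subsequence, $1-D_f$ converges uniformly to a continuous function $\theta$, and $f(t)dt$ converges weakly to a law $F$.

In the limit, (A.13) gives $\theta\,dF=\alpha f_0\,dt$. Hence $\theta>0$ almost everywhere and $dF\ge(\alpha f_0/\theta)dt$. The inequality $p_0/p_f+p_f/p_0\ge2$, summed over the incomplete observations, gives

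$$\langle f_0,D_f\rangle+\langle f,D_0\rangle\ge2\langle f_0,D_0\rangle.$$

Its limit is $\int\theta f_0+\int\alpha\,dF\le2\int\alpha f_0$. Therefore $\int f_0(\theta-\alpha)^2/\theta\le0$, so $\theta=\alpha$. This proves $\|\Delta\|_\infty\to0$ in probability. Since $\min\alpha>0$, equation (A.13) now gives $\|f\|_\infty\le C$ with probability tending to one.

Define $G=\sum_{j\ge0}\{S(1-\alpha)\}^jS$, where functions act by multiplication. This operator has a nonnegative symmetric kernel satisfying

$$G(s,t)\le C/h,\qquad\int G(s,t)dt\le C,\qquad\int(t-s)^2G(s,t)dt\le Ch^2. \tag{A.15}$$

It converges strongly on $L^2$ to multiplication by $1/\alpha$. By (C4), $\|Sf_0-f_0\|_\infty=O(h^2)$. For $v=f-f_0$, equation (A.13) thus gives, uniformly on $[0,1]$,

$$v=\xi+G(f\Delta)+O(h^2),\qquad \xi=G(\Pi_n-\mathbb E\Pi_n). \tag{A.16}$$

Together with (A.14), this proves uniform consistency.

*Step 3: the remainder.* We have $\Delta=Z-\mathcal I_nv$, where $\mathcal I_nw=P_n[(p_0/p_f)\langle\ell,w\rangle\ell]$. By consistency and the law of large numbers in the Hilbert–Schmidt norm, $\mathcal I_n$ converges in operator norm to the compact nonnegative operator $\mathcal I=P[\ell\otimes\ell]$.

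Since $G$ is self-adjoint and converges strongly, $1+\mathcal I_nGf$ converges in norm to $1+\mathcal I(f_0/\alpha)$. This limit is invertible, being similar to the identity plus a nonnegative operator. Substituting (A.16) gives

$$(1+\mathcal I_nGf)\Delta=Z-\mathcal I_n\xi+O_p(h^2)\quad\text{in }L^2.$$

Let $\ell_i$ be the function $\ell$ of the $i$th observation. Then $\langle\ell_i,\xi\rangle=\int G\ell_i\,d(\Pi_n-\mathbb E\Pi_n)$. If $\ell_i\ne0$, this observation does not enter $\Pi_n$. Conditioning on it gives $\mathbb E\langle\ell_i,\xi\rangle^2\le Cn^{-1}P\|\ell\|^2$. Put $\delta_n=n^{-1/2}+h^2$. The Cauchy–Schwarz inequality and (A.16) now give, in turn,

$$\|\mathcal I_n\xi\|=O_p(n^{-1/2}),\qquad\|\Delta\|=O_p(\delta_n),\qquad P_n\langle\ell,v\rangle^2=O_p(\delta_n^2).$$

Hence $|\Delta(t)|\le|Z(t)|+O_p(\delta_n)\{P_n\ell(t)^2\}^{1/2}$, with a factor $O_p(\delta_n)$ that does not depend on $t$. The means of $|Z(t)|$ and $\{P_n\ell(t)^2\}^{1/2}$ are at most $n^{-1/2}\varsigma(t)$ and $\varsigma(t)$.

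The function $\varsigma$ is square integrable and bounded near $x$. By (A.15), $\int_{|t-x|>\eta}G(x,t)^2dt=O(h)$ for fixed $\eta$. So $\int G(x,t)\varsigma(t)dt=O(1)$, and $G(f\Delta)(x)=O_p(\delta_n)$. As $nh^5\to0$, we conclude that

$$v(x)=\xi(x)+o_p((nh)^{-1/2}).$$

*Step 4: the limit.* Extend $G(x,\cdot)$ by zero outside $[0,1]$. The $j$th term of $hG(x,x+hs)$ converges in $L^1(ds)$ to $\{1-\alpha(x)\}^jk^{*(j+1)}(s)$. Its $L^1$ and $L^\infty$ norms are at most $C(1-\min\alpha)^j$. Hence $hG(x,x+hs)\to k_{\alpha(x)}(s)/\alpha(x)$ in $L^2(ds)$. A variance calculation gives (2.4). Since $\mathbb E\Pi_n$ has density $\alpha f_0$ and $k_{\alpha(x)}$ is bounded, Lindeberg's theorem gives the normal limit. ∎

*Proof of Theorem 4.* Under double censoring, (C5) holds because $U$ and $V$ have no atoms, and $\varsigma^2(t)\le1/F_0(t)+1/\{1-F_0(t)\}$. Under multiplicative censoring, on the original scale, $q(y|t)=(1-\alpha)t^{-1}1_{[0<y<t]}$. This satisfies (C5) because the support is bounded away from zero. Since $p_0$ is nonincreasing, $\varsigma^2(t)\le C/p_0(t)$, which is bounded near any interior point. Theorem 6 applies in both cases. ∎
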